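# Relative approximation of the position value in planar networks: a forest-based approach

Claude

*Autonomous unpublished manuscript*

**Keywords:** Game theory; Position value; Planar networks; Randomized approximation; Ranking

## Abstract

In this paper, we ask when the position value can be estimated with a prescribed relative error, so that small values are ranked as reliably as large ones. We consider the grand coalition connectivity game. For this game, sampling random orders of the links may require $2^{\Omega(\sqrt n)}$ samples on a planar network with $n$ nodes. We give a fully polynomial randomized approximation scheme for the position value of every node, and for the Shapley value of every link, on all planar networks. It extends to networks that can be drawn with a fixed number of crossings. The method rests on a scheme, valid on every graph, for the total weight of the forests that join two given vertices. We also show that neither the restriction on the network nor that on the game can simply be dropped. On general networks, the problem is at least as hard as approximately counting independent sets in bipartite graphs. For unanimity games of arbitrary coalitions, it is NP-hard even on planar networks.

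## 1. Introduction

In this paper, we study the accuracy with which the nodes and links of a network can be ranked by the position value in polynomial time. This value, due to Meesen (1988) and Borm et al. (1992), takes the links as players and divides the Shapley value of each link between its endpoints. Algaba and Saavedra-Nieves (2024) proposed it as a centrality measure. They estimated it from random orders of the links, following Castro et al. (2009), and bounded the absolute error.

We focus on the first of their two games, the grand coalition connectivity game, which depends only on the topology of the network. If the links are inserted in random order, the position value of a node is half the probability that it is an endpoint of the link that makes the network connected. This probability can be exponentially small. An absolute error bound then says nothing about the ranking, and the sampling estimator almost always returns zero. The appropriate goal is a fully polynomial randomized approximation scheme (FPRAS), which controls the relative error.

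The associated link game is the spanning connectivity game of Aziz et al. (2009). They proved that its Shapley and Banzhaf values are #P-complete to compute, and their reductions preserve planarity. In network reliability, an FPRAS is known for the probability of disconnection (Karger, 1999), for the probability of connection (Guo & Jerrum, 2019) and, recently, for two-terminal reliability (Feng et al., 2026; see also Chen & Liu, 2026). However, the marginal contribution of a link is a *difference* of two reliabilities, and these can be exponentially close in relative terms. To the best of our knowledge, no FPRAS for this difference, or for the position value of this game, was known on planar networks.

Our main result, Theorem 4.4, gives such a scheme on planar networks and on networks with a fixed number of crossings. It has no restriction on degrees, on parallel links or on the size of the values. By planar duality, the problem becomes one of counting forests in which two given vertices lie in the same tree. Theorem 4.1 gives an FPRAS for this count on *all* graphs with positive rational weights. In statistical physics, the normalized count is the two-point function of the arboreal gas. Two hardness results delimit the main theorem. On general networks the problem is #BIS-hard (Theorem 5.1). If the grand coalition is replaced by an arbitrary coalition, it is NP-hard on planar networks (Theorem 5.2).

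Several ideas come from earlier work. Growing paths and resampling them goes back to Aldous and Vazirani (1994) and Grassberger (1997). Pools of samples indexed by states appear in Arenas et al. (2021). The closest algorithm is that of Feng et al. (2026), who keep a pool at each vertex and control the error through a martingale of predictions. We use an argument of that kind. Their edges are independent, whereas those of a random forest are not, and even the probability that a given path is present must be approximated. For this we use the forest-counting algorithm of Anari et al. (2019, 2021).

Independence is replaced by the negative correlation of adjacent edges in a random forest. This is a special case of a conjecture of Kahn (2000) and Grimmett and Winkler (2004). For recent work on that conjecture and on the correlation of connection events, see Çiçeksiz and Ravichandran (2026) and arXiv:2612.21051. We include a short proof of the inequalities we need and claim no priority for them.

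The rest of the paper has five sections. Section 2 fixes the notation and shows the limitation of sampling orders. Section 3 translates the problem into forests. Section 4 presents and analyzes the estimation procedure. Section 5 contains the hardness results, and Section 6 closes with some open questions.

## 2. Preliminaries

### 2.1. On communication situations and the position value

A *communication situation* $(N,v,L)$ consists of a transferable utility game $(N,v)$ and an undirected network $(N,L)$. We write $n=|N|\ge2$ and $m=|L|$, and we assume that the network is connected and has no loops. Our algorithms allow parallel links, while our examples and hardness results use none.

The *link game* $(L,r^L)$ assigns to $A\subseteq L$ the sum of $v(T)$ over the components $T$ of $(N,A)$. Let $Sh_e$ be the Shapley value of link $e$ in this game, and let $L_i$ be the set of links at node $i$. The *position value* and its weighted version, for positive rational weights $w_j$, are

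$$\pi_i=\frac12\sum_{e\in L_i}Sh_e,\qquad \pi_i^\omega=\sum_{e=ij\in L_i}\frac{w_i}{w_i+w_j}\,Sh_e. \tag{1}$$

For $T\subseteq N$ with $|T|\ge2$, the *unanimity game* $u_T$ gives worth 1 to the coalitions containing $T$ and 0 to the others. In its link game, $r^L(A)=1$ if $T$ lies in one component of $(N,A)$, and $r^L(A)=0$ otherwise. The grand coalition connectivity game arises from $v=u_N$. **Except in Section 5.2, we always take $v=u_N$.**

A set $A\subseteq L\setminus\{e\}$ is a *swing* of $e$ if $r^L(A)=0$ and $r^L(A\cup\{e\})=1$. For $u_N$, this means that $(N,A)$ has exactly two components and $e$ joins them. Every link has a swing, because it belongs to a spanning tree.

Let each link $f\neq e$ be present independently with probability $p_f$, and let $I_e$ be the probability that the present links form a swing of $e$. This is the importance measure of Birnbaum (1969). We write $I_e(p)$ when all $p_f$ equal $p$, and we put $q=1-p$. Then $I_e(1/2)$ is the Banzhaf value of $e$, and the formula of Owen (1972) gives

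$$Sh_e=\int_0^1 I_e(p)\,dp. \tag{2}$$

### 2.2. On approximation schemes

An *FPRAS* for a quantity $x\geq0$ takes an instance and $\varepsilon\in(0,1)$ and returns $\hat x$ such that $|\hat x-x|\le\varepsilon x$ with probability at least $3/4$. Its running time is polynomial in the input size and $1/\varepsilon$. The median of $O(\log(1/\delta))$ runs has failure probability at most $\delta$.

The problem #BIS asks for the number of independent sets of a bipartite graph. It is the standard benchmark of intermediate difficulty in approximate counting (Dyer et al., 2004). No FPRAS is known for it, although a subexponential scheme has recently been found (Liu & Yin, 2026).

We use the following result. It combines the forest sampler of Anari et al. (2019, 2021) with the reduction from counting to sampling of Jerrum et al. (1986).

**Theorem 2.1.** *There is an FPRAS for $\sum_F\prod_{f\in F}\beta_f$, where $F$ ranges over the acyclic edge sets of a given multigraph with positive rational edge weights $\beta_f$.*

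Example 2.2 shows why a new estimator is needed on planar networks.

**Example 2.2.** Take $h\ge2$ and join a node $z$ to nodes $y_1,\dots,y_h$. For each $i<h$, join $y_i$ to $y_{i+1}$ by a *bundle* of $h$ paths of length two with new middle nodes. This network is planar and has $n=h^2+1$ nodes.

In a swing of a link $e$ at $z$, every middle node has a present link. There are two cases.

- Some bundle has no complete path. For a given bundle, this and the condition on its middle nodes have joint probability $(2pq)^h\le2^{-h}$.
- Every bundle has a complete path. Then the other $h-1$ links at $z$ are absent. Together with the condition on the middle nodes, this has probability at most $(q(1-q^2))^{h-1}\le2^{1-h}$.

Hence $I_e(p)\le(h+1)2^{-h}$, and $0<2\pi_z\le h(h+1)2^{-h}$. With $\ell$ random orders, the estimator of Algaba and Saavedra-Nieves (2024) returns zero for $z$ with probability at least $1-\ell h(h+1)2^{-h}$. Any relative error below one therefore requires $\ell=2^{\Omega(\sqrt n)}$.

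Subtracting approximate reliabilities does not help either. Let a network consist of a link $e$ in parallel with one such bundle, and take $p=1/2$. It is connected with probability $(3/4)^h$ when $e$ is present, and with probability $(3/4)^h-2^{-h}$ when $e$ is absent.

## 3. A forest-based approach to the position value

In this section, $H=(V,E)$ is any finite multigraph with positive edge weights $\beta_f$. A *forest* is an acyclic subset of $E$. Loops belong to no forest and are ignored. Paths have no repeated vertices and may have length zero. For a set or path $\gamma$ of edges, put $\beta^\gamma=\prod_{f\in\gamma}\beta_f$.

We write $x\leftrightarrow y$ if $x$ and $y$ lie in the same tree of a forest, and define

$$Z=\sum_F\beta^F,\qquad C(x,y)=\sum_{F:\,x\leftrightarrow y}\beta^F,\qquad \tau(x,y)=\frac{C(x,y)}{Z}.$$

Planar duality expresses the importance of a link through these quantities.

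**Proposition 3.1.** *Let $(N,L)$ be a plane network, let $e\in L$, and let $p_f\in(0,1)$ for $f\neq e$. Let $s,t$ be the ends of the dual edge $e^*$. Let $H$ be the dual graph with $e^*$ deleted and with weights $\beta_{f^*}=(1-p_f)/p_f$. Then*

$$A\mapsto F=\{f^*:f\in L\setminus(A\cup\{e\})\}$$

*is a bijection from the swings of $e$ onto the forests of $H$ with $s\leftrightarrow t$, and*

$$I_e=C(s,t)\prod_{f\ne e}p_f.$$

**Proof.** A set of links connects $N$ if and only if the duals of the remaining links form a forest. Thus $A\cup\{e\}$ connects $N$ exactly when $F$ is a forest. In that case, $A$ fails to connect $N$ exactly when $F\cup\{e^*\}$ has a cycle, that is, when $s\leftrightarrow t$. This includes the case of a bridge, where $s=t$. Finally, the probability of $A$ is $\beta^F\prod_{f\neq e}p_f$. □

Next, we describe how a random forest changes when a path is prescribed. For a nonempty $U\subseteq V$, let $\mathcal F_U$ be the set of forests in which the vertices of $U$ lie in distinct trees. Let $Z_U$ be their total weight, and let $\mathbb P_U$ be the distribution on $\mathcal F_U$ proportional to the weights.

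These are the forests of the graph obtained by identifying the vertices of $U$, so Theorem 2.1 applies to $Z_U$. If $U$ is a singleton, then $Z_U=Z$, and we write $\mathbb P$ for $\mathbb P_U$.

Suppose that a path $\gamma$, with vertex set $V(\gamma)$, has exactly one vertex in $U$. Deleting its edges is a bijection from $\{F\in\mathcal F_U:\gamma\subseteq F\}$ onto $\mathcal F_{U\cup V(\gamma)}$. Therefore

$$\mathbb P_U(\gamma\subseteq F)=\beta^\gamma\,\frac{Z_{U\cup V(\gamma)}}{Z_U}. \tag{3}$$

Write $y\leftrightarrow U$ if $y$ is joined to some vertex of $U$, and $U+y$ for $U\cup\{y\}$. Put

$$\rho(U,y)=\mathbb P_U(y\not\leftrightarrow U).$$

This equals $Z_{U+y}/Z_U$ if $y\notin U$, and it is zero otherwise. The next statement is the negative correlation of adjacent edges, in the form we need.

**Proposition 3.2.** *If $\emptyset\ne U\subseteq U'\subseteq V$, then $\rho(U',y)\le\rho(U,y)$ for every $y\in V$. Consequently, for every $Y\subseteq V\setminus U'$,*

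$$\frac{Z_{U'\cup Y}}{Z_{U'}}\le\frac{Z_{U\cup Y}}{Z_U}. \tag{4}$$

**Proof.** Inequality (4) follows from the first assertion, applied to $U$ and its supersets, by adding the vertices of $Y$ one at a time. We use downward induction on $|U|$, so both assertions may be assumed for larger sets. The case $y\in U'$ is trivial, and it covers $U=V$. Let $y\notin U'$.

Take a forest of $\mathcal F_U$ with $y\leftrightarrow U$, and delete the first edge $f=yx$ of its path from $y$ to $U$. The result is a forest of $\mathcal F_{U+y}$ with $x\leftrightarrow U$. Adding $f$ reverses this operation. Hence

$$\frac1{\rho(U,y)}=\frac{Z_U}{Z_{U+y}}=1+\sum_{f=yx}\beta_f\,\mathbb P_{U+y}(x\leftrightarrow U), \tag{5}$$

where the sum is over the edges at $y$.

Under $\mathbb P_{U+y}$, the vertex $x$ is joined to $U$, to $y$, or to neither, and these cases are exclusive. A forest contains at most one path from $y$ to $x$. Thus (3) gives

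$$\mathbb P_{U+y}(x\leftrightarrow U)=1-\rho(U+y,x)-\sum_\gamma\beta^\gamma\,\frac{Z_{U\cup V(\gamma)}}{Z_{U+y}}, \tag{6}$$

where $\gamma$ ranges over the paths from $y$ to $x$ that avoid $U$.

Now replace $U$ by $U'$ in (6). By induction, $\rho(U'+y,x)\le\rho(U+y,x)$. The paths that meet $U'$ disappear from the sum. No remaining term increases, by (4) for $U+y\subseteq U'+y$ and $Y=V(\gamma)\setminus\{y\}$. So the probability in (6) does not decrease, and (5) yields $\rho(U',y)\le\rho(U,y)$. □

Let $\lambda(\gamma)=\beta^\gamma Z_{V(\gamma)}$. By (3), this is the total weight of the forests containing the path $\gamma$. In particular,

$$C(x,y)=\sum_{\gamma\text{ from }x\text{ to }y}\lambda(\gamma). \tag{7}$$

The algorithm uses two consequences of Proposition 3.2. The first bounds the weight of the completions of a path in terms of its last vertex alone. The second compares this bound with the quantity to be estimated.

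**Corollary 3.3.** *Let $s,u,t\in V$.*

*(a) If $\gamma$ is a path from $s$ to $u$, then $\sum_{\gamma'}\lambda(\gamma')\le\lambda(\gamma)\,\tau(u,t)$, where $\gamma'$ ranges over the paths from $s$ to $t$ that begin with $\gamma$.*

*(b) $C(s,u)\,\tau(u,t)\le C(s,t)$.*

**Proof.** (a) Each $\gamma'$ consists of $\gamma$ followed by a path $\zeta$ from $u$ to $t$ that meets $\gamma$ only at $u$. Apply (4) with $U=\{u\}$, $U'=V(\gamma)$ and $Y=V(\zeta)\setminus\{u\}$. It gives

$$\frac{\lambda(\gamma')}{\lambda(\gamma)}=\beta^\zeta\,\frac{Z_{V(\gamma)\cup V(\zeta)}}{Z_{V(\gamma)}}\le\frac{\lambda(\zeta)}Z.$$

It remains to sum over $\zeta$ and use (7).

(b) Let $\gamma$ be a path from $s$ to $u$. Given $\gamma\subseteq F$, the forest $F\setminus\gamma$ has distribution $\mathbb P_{V(\gamma)}$. Hence

$$\mathbb P(t\leftrightarrow u\mid\gamma\subseteq F)=1-\rho(V(\gamma),t)\ge1-\rho(\{u\},t)=\tau(u,t).$$

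Multiply by $\lambda(\gamma)$ and sum over $\gamma$. The left side becomes the weight of the forests joining $s$, $u$ and $t$, which is at most $C(s,t)$. □

## 4. Estimating the position value

We first estimate $C(s,t)$ on an arbitrary multigraph $H$ with rational weights. If $s=t$, then $C(s,t)=Z$ and Theorem 2.1 applies. If $s$ and $t$ are in different components, then $C(s,t)=0$. We exclude these cases.

The procedure grows paths from $s$ and keeps at most $M=\lceil400|V|^2/\varepsilon^2\rceil$ of them for each length and each last vertex. Its steps are as follows.

1. **Weights.** The first time that $Z_U$ is needed, compute an estimate $\hat Z_U>0$ with relative error $\varepsilon/4$ by Theorem 2.1, and store it. Put $\hat\lambda(\gamma)=\beta^\gamma\hat Z_{V(\gamma)}$.

2. **Start.** The measure $\mu_0$ gives mass $\hat\lambda(\gamma_0)$ to the path $\gamma_0$ of length zero at $s$. Steps 3 and 4 are then performed for $j=1,\dots,|V|-1$.

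3. **Extension.** For each path $\gamma$ with $\mu_{j-1}(\gamma)>0$, and each path $\gamma'$ obtained by appending one edge to it, put
$$\nu_j(\gamma')=\mu_{j-1}(\gamma)\,\frac{\hat\lambda(\gamma')}{\hat\lambda(\gamma)}.$$
Let $a_{j,u}$ be the total $\nu_j$-mass of the paths ending at $u$.

4. **Resampling.** For each $u\ne t$ with $a_{j,u}>0$, make $M$ independent draws among the paths ending at $u$, with probabilities $\nu_j(\cdot)/a_{j,u}$. Each draw contributes mass $a_{j,u}/M$ to the measure $\mu_j$. Paths ending at $t$ are not continued.

5. **Output.** Return $\hat C=\sum_j a_{j,t}$.

**Theorem 4.1.** *This procedure is an FPRAS for $C(s,t)$ on all multigraphs with positive rational edge weights.*

**Proof.** Suppose first that the values $\hat Z_U$ form a fixed table, with $|\hat Z_U-Z_U|\le\varepsilon Z_U/4$ for all $U$. Let $C^*$ be the sum of $\hat\lambda(\gamma)$ over the paths from $s$ to $t$. By (7),

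$$|C^*-C(s,t)|\le\frac\varepsilon4\,C(s,t). \tag{8}$$

Resampling preserves the expected mass of each path that does not end at $t$. By induction on $j$, we get $\mathbb E\,\nu_j(\gamma)=\hat\lambda(\gamma)$ for every path $\gamma$ of length $j$ from $s$ that does not visit $t$ before its end. All other paths have mass zero. Consequently,

$$\sum_j\mathbb E\,a_{j,u}\le\frac54\,C(s,u)\qquad\text{for all }u\in V. \tag{9}$$

For a path $\gamma$ from $s$, define

$$\varphi(\gamma)=\frac1{\hat\lambda(\gamma)}\sum_{\gamma'}\hat\lambda(\gamma'),$$

where $\gamma'$ ranges over the paths from $s$ to $t$ that begin with $\gamma$. This function is used only in the analysis. It equals 1 on paths ending at $t$. If $\gamma$ ends at $u$, Corollary 3.3(a) gives

$$0\le\varphi(\gamma)\le\frac{1+\varepsilon/4}{1-\varepsilon/4}\,\tau(u,t)\le\frac53\,\tau(u,t). \tag{10}$$

For a measure $\mu$ on paths, write $\mu(\varphi)=\sum_\gamma\mu(\gamma)\varphi(\gamma)$. Consider

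$$X_j=\sum_{i\le j}a_{i,t}+\mu_j(\varphi).$$

We have $X_0=C^*$. A path of length $|V|-1$ visits $t$, so $\mu_{|V|-1}=0$ and $X_{|V|-1}=\hat C$.

Splitting the completions of a path according to their next edge shows that $\mu_{j-1}(\varphi)=\nu_j(\varphi)$. Let $\mu_{j,u}$ and $\nu_{j,u}$ be the restrictions of $\mu_j$ and $\nu_j$ to the paths ending at $u$. Since $\nu_{j,t}(\varphi)=a_{j,t}$,

$$X_j-X_{j-1}=\sum_{u\ne t}\bigl(\mu_{j,u}(\varphi)-\nu_{j,u}(\varphi)\bigr). \tag{11}$$

Condition on $\nu_j$. Then $\mu_{j,u}(\varphi)$ is $a_{j,u}$ times an average of $M$ independent variables in the range (10), and its mean is $\nu_{j,u}(\varphi)$. A variable in $[0,b]$ has standard deviation at most $b/2$. Therefore

$$\mathbb E\bigl(|\mu_{j,u}(\varphi)-\nu_{j,u}(\varphi)|\bigm|\nu_j\bigr)\le\frac{5\,a_{j,u}\,\tau(u,t)}{6\sqrt M}.$$

Sum over $j$ and $u$, and use (11), (9) and Corollary 3.3(b):

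$$\mathbb E|\hat C-C^*|\le\frac{25}{24\sqrt M}\sum_{u\in V}C(s,u)\,\tau(u,t)\le\frac{25\,|V|}{24\sqrt M}\,C(s,t)\le\frac\varepsilon{16}\,C(s,t).$$

By Markov's inequality and (8), we have $|\hat C-C(s,t)|\le\varepsilon\,C(s,t)$ with probability at least $7/8$.

We now remove the assumption on the table. Each round creates at most $2M|E|$ extensions, so at most $Q=1+2M|V||E|$ entries are requested. Compute each of them with failure probability at most $1/(16Q)$.

For the analysis, generate all entries in advance with independent randomness. Form a corrected table by replacing each inaccurate entry with its true value. The preceding bound holds conditionally on the corrected table. The runs with the two tables coincide until an inaccurate entry is requested. Each newly requested entry is independent of the preceding history, so this happens with probability at most $1/16$.

Finally, the procedure makes polynomially many arithmetic operations and calls to Theorem 2.1. A common denominator for the masses of one round is obtained by multiplying that of the previous round by $M$ and by the denominators of at most $2M|E|$ ratios. Hence all numbers have polynomial length. The draws can be made with polynomially many fair bits, with total failure probability at most $1/16$. The overall success probability is at least $3/4$. □

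The same procedure gives a sampler, which we need for networks with crossings.

**Corollary 4.2.** *If $C(s,t)>0$, a forest can be sampled within total variation distance $\delta$ of $\mathbb P(\,\cdot\mid s\leftrightarrow t)$ in time polynomial in the input size and $1/\delta$.*

**Proof.** Consider the forests with $s\leftrightarrow t$ that contain a given forest $F_1$ and avoid a disjoint edge set $E_0$. Their weight is $\beta^{F_1}$ times $C(s,t)$ for the graph in which $F_1$ is contracted and $E_0$ is deleted. As in Jerrum et al. (1986), we decide the edges one at a time. Theorem 4.1 estimates the weights of the two alternatives, with relative error and failure probability of order $\delta/|E|$. Alternatives of weight zero are recognized exactly. The errors of the successive decisions add up to at most $\delta$. □

We return to the network $(N,L)$. It has *at most $k$ crossings* if it can be drawn in the plane with at most $k$ crossing points, each involving two distinct links. The drawing need not be supplied.

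**Proposition 4.3.** *(a) On planar networks there is an FPRAS for $I_e$, for arbitrary rational probabilities $p_f\in(0,1)$.*

*(b) Fix $k\ge0$. On networks with at most $k$ crossings, $I_e(p)$ for rational $p\in(0,1)$ can be estimated within relative error $\varepsilon$, with probability at least $3/4$, in time polynomial in the input size, $1/\varepsilon$ and $\kappa=\max\{p/q,\,q/p\}$.*

**Proof.** Part (a) follows from Proposition 3.1 and Theorem 4.1.

For (b), deleting a link other than $e$ from each crossing leaves a planar network. We can therefore find, by exhaustive search, a smallest set $D\subseteq L\setminus\{e\}$ such that $G_0=(N,L\setminus D)$ is planar, and $|D|\le k$. The network $G_0$ is connected. Otherwise, a link of $D$ between two of its components could be restored without destroying planarity.

Let $\mathcal S$ and $\mathcal S_0\subseteq\mathcal S$ be the sets of swings of $e$ in $(N,L)$ and in $G_0$, respectively. With $x=p/q$,

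$$I_e(p)=q^{m-1}\sum_{B\in\mathcal S}x^{|B|}.$$

We define a map $\Phi:\mathcal S\to\mathcal S_0$. Start from $B\setminus D$, which has at most $k+2$ components and separates the ends of $e$. Scan the links of $G_0$ in a fixed order. Add each link that merges two components without connecting the ends of $e$.

At the end, every component contains an end of $e$. Indeed, any other component would have a link of $G_0$ leaving it, and that link would have been added. Thus the result $\Phi(B)$ belongs to $\mathcal S_0$, and at most $k$ links were added. Moreover, $\Phi(A)=A$ for $A\in\mathcal S_0$.

For $A\in\mathcal S_0$, put

$$g(A)=\sum_{B:\,\Phi(B)=A}x^{|B|-|A|}.$$

Every $B$ in this sum is obtained from $A$ by deleting at most $k$ links and adding a subset of $D$. There are at most $(2m)^k$ candidates, and $\bigl||B|-|A|\bigr|\le k$. Hence $g(A)$ is computable in polynomial time, and

$$1\le g(A)\le(2m\kappa)^k.$$

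If $A$ is drawn from $\mathcal S_0$ with probability proportional to $x^{|A|}$, then

$$\sum_{B\in\mathcal S}x^{|B|}=\Bigl(\sum_{A\in\mathcal S_0}x^{|A|}\Bigr)\,\mathbb E\,g(A).$$

Part (a) estimates the first factor. For the second, $O((2m\kappa)^k/\varepsilon^2)$ samples suffice by Chebyshev's inequality. They are provided by Proposition 3.1 and Corollary 4.2, with total variation distance a small multiple of $\varepsilon(2m\kappa)^{-k}$. □

We can now prove the main result.

**Theorem 4.4.** *Fix $k\ge0$, and consider the communication situations $(N,u_N,L)$ whose network has at most $k$ crossings. There is a randomized algorithm that, with probability at least $1-\delta$, estimates all the values $Sh_e$, $\pi_i$ and $\pi_i^\omega$ within relative error $\varepsilon$. Its running time is polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.*

**Proof.** Grouping the swings by size expresses $I_e(p)$ as a nonnegative combination of the polynomials

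$$b_j(p)=\binom{m-1}jp^j(1-p)^{m-1-j},\qquad 0\le j\le m-1.$$

Each $b_j$ is unimodal on $[0,1]$, takes values in $[0,1]$ and has integral $1/m$. Its total variation is at most 2. Hence its average over the points $p_l=(2l-1)/(2R)$, for $l=1,\dots,R$, differs from its integral by at most $2/R$.

Take $R=\lceil8m/\varepsilon\rceil$. The relative error is then at most $\varepsilon/4$ for every $b_j$. By (2) and nonnegativity,

$$\Bigl|\frac1R\sum_{l=1}^R I_e(p_l)-Sh_e\Bigr|\le\frac\varepsilon4\,Sh_e.$$

At each $p_l$ we have $\kappa\le2R$. By Proposition 4.3, we can estimate each $I_e(p_l)$ with relative error $\varepsilon/4$ and failure probability $\delta/(mR)$ in the stated time. With probability at least $1-\delta$, the resulting averages estimate every $Sh_e$ within relative error $\varepsilon$. The combinations in (1) have nonnegative coefficients, so they inherit this accuracy. □

This gives a ranking guarantee that does not depend on how small the values are.

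**Corollary 4.5.** *Under the assumptions of Theorem 4.4, and in the same time, one can compute rankings of the nodes and of the links with the following property. With probability at least $1-\delta$, node $i$ precedes node $j$ whenever $\pi_i>(1+\varepsilon)\pi_j$, and link $e$ precedes link $f$ whenever $Sh_e>(1+\varepsilon)Sh_f$.*

**Proof.** Sort the estimates obtained with relative error $\varepsilon/3$, and use $(1-\varepsilon/3)(1+\varepsilon)\ge1+\varepsilon/3$. □

## 5. Limits of position value-based rankings

Theorem 4.4 restricts both the network and the game. We now remove one restriction at a time. An algorithm *approximates within a factor* $\Lambda$ if, with probability at least $3/4$, its output lies between $1/\Lambda$ and $\Lambda$ times the true value.

### 5.1. General networks

We use the encoding of bipartite independent sets as minimum cuts due to Provan and Ball (1983). Feng et al. (2026) use it for two-terminal unreliability at a fixed probability. Here we must also control the integral (2) and the contributions of all the links at one node.

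**Theorem 5.1.** *Fix $0<c<1/2$. Suppose that a randomized polynomial-time algorithm approximates the position value of a given node in $(N,u_N,L)$ within a factor $2^{n^c}$ on all networks without parallel links. Then #BIS has an FPRAS.*

**Proof.** Let $B$ be a bipartite graph with sides $P_1,P_2$, with $d\geq1$ edges and with $i(B)$ independent sets. An isolated vertex contributes a factor 2, so we assume there are none. In particular, $i(B)\le4^d$.

*The skeleton.* Form a multigraph on $\{s,t\}\cup P_1\cup P_2$. For each edge $xy$ of $B$, with $x\in P_1$, it contains three new edges $sx$, $xy$, $yt$. It is thus a union of $d$ edge-disjoint paths from $s$ to $t$.

A vertex set $W$ with $s\in W$ and $t\notin W$ cuts at least $d$ edges. It cuts exactly $d$ if and only if no edge $xy$ of $B$ has $x\notin W$ and $y\in W$. This says that $(P_1\setminus W)\cup(P_2\cap W)$ is independent in $B$.

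For such a set $W$, both sides of the cut are connected. Indeed, the vertices of $P_1\cap W$ are adjacent to $s$, and each vertex of $P_2\cap W$ has a neighbor in $P_1\cap W$. The other side is symmetric.

Let each skeleton edge fail independently with probability $\theta$. Let $\Delta(\theta)$ be the probability that the surviving edges form exactly two components and separate $s$ from $t$. This requires at least $d$ failures, and exactly $i(B)$ sets of $d$ failures achieve it. There are $8^d$ sets of edges in all, so

$$i(B)\,\theta^d(1-\theta)^{2d}\le\Delta(\theta)\le i(B)\,\theta^d+8^d\theta^{d+1}.$$

Since $2d\cdot4^d\le8^d$, it follows that

$$|\Delta(\theta)-i(B)\,\theta^d|\le8^d\,\theta^{d+1}. \tag{12}$$

*The network.* Put $K=20d$ and $R=30dK$. Replace each skeleton edge by a bundle of $K$ paths of length two. Add $R-1$ nodes that form a clique together with $s$. Let $z$ be one of these new nodes, and add the link $zt$. The network has no parallel links, and $n=O(d^2)$.

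In every swing of a link at $z$, each middle node has a present link. This event has probability $\alpha(q)=(1-q^2)^{3dK}$. Conditionally on it, the bundles independently lack a complete path with probability

$$\theta(q)=\Bigl(\frac{2pq}{1-q^2}\Bigr)^K=\Bigl(\frac{2q}{1+q}\Bigr)^K.$$

Let $\chi(q)$ be the probability that the present links of the clique, with one fixed link excluded, fail to connect the clique. Each other clique node has at least $R-3$ available link-disjoint paths of length two to $s$. Hence

$$\chi(q)\le R(1-p^2)^{R-3}.$$

Every clique link $f$ at $z$ satisfies $I_f(p)\le\alpha\chi$. When the clique is connected and all middle nodes are attached, a swing of $zt$ is precisely the skeleton event defining $\Delta$. Thus $|I_{zt}(p)-\alpha\Delta(\theta)|\le\alpha\chi$. By (1), (2) and (12),

$$|2\pi_z-i(B)\,J|\le\int_0^1\alpha\,\bigl(8^d\theta^{d+1}+R\chi\bigr)\,dq,\qquad\text{where }J=\int_0^1\alpha\,\theta^d\,dq. \tag{13}$$

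*The error.* The integrand of $J$ is the polynomial $(1-q)^{3dK}(1+q)^{2dK}(2q)^{dK}$, so $J$ can be computed exactly in polynomial time. On $[1/3,1/2]$ we have $(1-q^2)^3\,2q/(1+q)\ge27/128>1/5$. Hence $J\ge5^{-dK}/6$.

For $q\le3/4$, we have $\theta\le(6/7)^K$ and $\chi\le R(15/16)^{R-3}$. For $q\ge3/4$, we have $\alpha\le10^{-dK}$. Dividing (13) by $J$ gives

$$\Bigl|\frac{2\pi_z}J-i(B)\Bigr|\le8^d\Bigl(\frac67\Bigr)^{K}+6R^2\Bigl(\frac{15}{16}\Bigr)^{R-3}5^{dK}+6\,(8^d+R)\,2^{-dK}.$$

The right side tends to zero as $d\to\infty$, because $8(6/7)^{20}<1$ and $5(15/16)^{30}<1$. For large $d$, the number $2\pi_z/J$ is therefore within a factor 2 of $i(B)$.

Finally, given a bipartite graph $B_0$ with $d_0\geq1$ edges and no isolated vertices, let $B$ consist of $j$ disjoint copies of it. Then $i(B)=i(B_0)^j$. The assumed algorithm, followed by a $j$-th root, approximates $i(B_0)$ within a factor

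$$\exp\bigl(O((jd_0)^{2c}/j)\bigr).$$

Since $2c<1$, this is at most $1+\varepsilon$ for some $j$ polynomial in $d_0$ and $1/\varepsilon$. □

### 5.2. Other unanimity games

The second reduction starts from the Steiner tree problem in planar graphs with unit edge lengths, which is NP-hard (Garey & Johnson, 1977).

**Theorem 5.2.** *Fix $0<c<1$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm approximates the position value of a given node in $(N,u_T,L)$ within a factor $2^{n^c}$ on planar networks without parallel links, when $T$ is part of the input.*

**Proof.** Let $\Gamma$ be a connected planar graph with $d$ edges, and let $T_0$ be a set of at least two terminals. Let $\sigma$ be the least number of edges that connect $T_0$. If each edge is present with probability $y$, the probability $\psi(y)$ that $T_0$ is connected satisfies

$$y^\sigma\le\psi(y)\le2^dy^\sigma.$$

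Take a positive integer $a$, and put $K=ad$. Subdivide each edge into $2a$ links. Join a new node $z$ to one terminal by $K$ paths of length two, and put $T=T_0\cup\{z\}$. The network is planar, and $n\le3ad+2$.

The present links form a swing of a link at $z$ exactly when three independent events occur: $T_0$ is connected, the other link of its path is present, and none of the other $K-1$ paths is complete. Therefore

$$\pi_z=\frac K2\int_0^1\psi(p^{2a})\,p\,(1-p^2)^{K-1}\,dp=\frac K4\int_0^1\psi(y^a)\,(1-y)^{K-1}\,dy.$$

With $\xi_j=\binom{K+aj}{aj}^{-1}$, the beta integral gives

$$\xi_\sigma\le4\pi_z\le2^d\xi_\sigma.$$

For $j<d$, we also have

$$\frac{\xi_{j+1}}{\xi_j}=\prod_{i=aj+1}^{aj+a}\frac i{K+i}\le2^{-a}.$$

Thus an approximation of $\pi_z$ within a factor $2^{n^c}$ determines $\sigma$ as soon as $a>d+2n^c$. Since $c<1$, this holds for some $a$ polynomial in $d$. The assumed algorithm would then give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. □

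## 6. Concluding remarks

For the grand coalition connectivity game, we have shown that the position value can be approximated to any relative accuracy in polynomial time on planar networks and on networks with a fixed number of crossings. On planar networks, the same method approximates the Banzhaf value and the Birnbaum importance of every link. An extension to all networks would give an FPRAS for #BIS, and an extension to all unanimity games would imply $\mathrm{NP}=\mathrm{RP}$.

The running time is a polynomial of high degree, which we have not tried to optimize. The result matters for networks with large degrees. If the maximum degree is $d$, the ends of any link $e$ are separated by a minimum cut of at most $d$ links. The links outside this cut form a swing, so $Sh_e\ge m^{-d}$. For fixed $d$, sampling orders already gives a relative guarantee, although with an exponent that depends on $d$.

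Three questions remain open. We do not know whether the problem on general networks is equivalent to #BIS or strictly harder. We do not know whether Theorem 4.4 extends to all networks of bounded genus. Finally, we have not treated the additive weighted connectivity game, the second game of Algaba and Saavedra-Nieves (2024).
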